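# Reward Diffusion Bottlenecks Are Learned at the Rate They Are Visited: A Finite-Sample Law for Tabular Batch TD

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Power Strength (VPS) locates bottleneck states through squared differences of value functions learned from random rewards. Its existing guarantee is asymptotic, which leaves open whether identifying a bottleneck takes more experience than reaching it. We answer this question for tabular batch temporal-difference (TD) learning on independent complete episodes of a finite Markov reward process, with discounting represented by termination. We first compute the expected power of the TD error along the buffer. When every state is certain to be visited, it equals $2\sum_s G(s,s)\sigma_s^2$ at every sample size, where $G$ is the successor representation and $\sigma_s^2$ is the one-step noise variance. This constant is locally asymptotically minimax. We then bound the error with no coverage, reversibility or mixing assumption. Relative to the total power, the expected squared Hellinger error of the occupancy-weighted VPS map is at most 52 times the power-weighted mean of $\ell+\ell^2$. Here $\ell=\ln(1+1/\lambda)$, and $\lambda$ is the expected number of episodes that use a transition. The bound has no further dependence on the number of states or the horizon. Sequential data are essential: on one family of chains a constant number of episodes suffices, while the same estimator fails with $o(\sqrt{|\mathcal S|})$ independent transitions per state.

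## 1. Introduction

Hierarchical Reinforcement Learning (HRL) shortens long tasks by giving the agent options that lead to subgoals (Sutton et al., 1999). Doorways and other bottlenecks have long been the favored subgoals. They have been extracted from successful trajectories (McGovern & Barto, 2001), from graph cuts (Menache et al., 2002) and from centrality scores (Şimşek & Barto, 2008).

Fei et al. (2026) proposed to find bottlenecks by value learning alone. Reading the Bellman equation as Kirchhoff's law, they score a state by its Value Power Strength (VPS), the mean squared change in value over one step. Their method fills a buffer with random-walk episodes, fits the values of random rewards by temporal-difference (TD) learning, and builds options from the resulting scores. They prove that the online tabular estimates converge almost surely.

The usefulness of this approach depends on how large the buffer must be. Bottlenecks are wanted in order to explore faster, so little is gained if they become visible only after exhaustive exploration. There is reason for concern. A value difference is often a small number obtained from two large and noisy ones. Errors made at one state also propagate to every state that can reach it, so poorly sampled regions might create false bottlenecks in well-sampled ones.

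We show that these effects are tightly controlled for tabular batch TD on independent complete episodes. The expected error of the whole VPS map can be charged to individual transitions in proportion to their true power. A transition used by $\lambda$ episodes on average is charged $O(1/\lambda)$ times its power. One that is almost never seen is charged only $O(\log^2(1/\lambda))$ times its power.

The usual reduction to independent transitions cannot give this result, because the result is false for independent transitions. Our proof uses the fact that episodes conserve flow, so that the buffer itself obeys Kirchhoff's current law. Counting the ways to reassemble the buffer into episodes gives an exact expression for the expected error, which we then bound using the power of hitting probabilities.

This paper makes three contributions in the tabular episodic setting: (1) an exact finite-sample formula for the expected power of the TD error under sure coverage, with a matching asymptotic lower bound for all estimators; (2) a coverage-free error bound for VPS, which for sufficiently dispersed episodes matches an oracle that knows the true values, up to a constant and a squared logarithm; and (3) a polynomial separation between episodes and independent transitions for batch TD.

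## 2. Related Work

VPS is a statewise decomposition of the Dirichlet energy of a value function, and is thus related to Laplacian option discovery (Machado et al., 2017). The Dirichlet norm is known to suit TD learning. Ollivier (2018) showed that TD descends a combination of this norm and a weighted Euclidean norm on reversible chains. Liu & Olshevsky (2021) obtained convergence rates in it without reversibility, with constants that involve the size of the solution and the mixing time.

Sharp finite-sample bounds for value estimation are available with a generative model (Li et al., 2020; Khamaru et al., 2021) and with Markovian data (Mou et al., 2022). Peng (2026) recently gave bounds for Q-learning in terms of a hitting time. These results concern the values themselves and require samples from the whole state space, or a burn-in that grows with its dimension. Our bound concerns value differences, is relative to their own size, and holds from the first episode.

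The closest work studies the batch TD fixed point directly. Singh & Sutton (1996) related it to first-visit Monte Carlo, and Mannor et al. (2007) approximated its bias and variance. Grünewälder & Obermayer (2011) compared it with Monte Carlo conditioned on the transition counts. They showed that it is unbiased on acyclic chains and typically biased on cyclic ones. Cheikhi & Russo (2023) proved a central limit theorem and observed that TD can estimate value differences much more accurately than values. The limiting constant in our Theorem 1 can be computed from their covariance formula. To our knowledge, its exactness at finite sample sizes and the coverage-free bound are new.

Our combinatorial tools are classical. They are the last-exit bijection behind the BEST theorem (van Aardenne-Ehrenfest & de Bruijn, 1951), which also underlies the distribution of transition counts (Whittle, 1955), and the spanning-tree theorem of Wilson (1996). The sums over closed walks that arise are of the kind studied in the theory of Markov loops (Le Jan, 2011).

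## 3. Preliminaries

### 3.1. Terminating Markov Reward Processes

A fixed behavior policy turns a Markov decision process into a Markov reward process. Let $\mathcal S$ be a finite set of states, and let $\dagger\notin\mathcal S$ be a terminal state reachable from all of them. There are finitely many transitions $e$. Each has a tail $e^-\in\mathcal S$, a head $e^+\in\mathcal S\cup\{\dagger\}$, a probability $p(e)>0$ and a reward $r(e)$. We write $\sum_{e:s}$ for a sum over transitions with tail $s$, so that $\sum_{e:s}p(e)=1$. Parallel transitions are allowed, which accommodates actions and finitely supported reward noise.

Functions on $\mathcal S$ are set to zero at $\dagger$, and $\nabla f(e)=f(e^+)-f(e^-)$. Let $P$ be the transition matrix on $\mathcal S$, let $G=(I-P)^{-1}$, and put $g_s=G(s,s)$. An episode started at $y$ visits $s$ with probability $h_s(y)=G(y,s)/g_s$. With $V$ the expected total reward, define

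$$\delta(e)=r(e)+\nabla V(e),\qquad \sigma_s^2=\sum_{e:s}p(e)\delta(e)^2 .\tag{1}$$

The Bellman equation states that $\sum_{e:s}p(e)\delta(e)=0$.

### 3.2. Value Power Strength

Following Fei et al. (2026), the VPS of a state is

$$\varphi(s)=\sum_{e:s}p(e)\,\nabla V(e)^2 .\tag{2}$$

Their random rewards depend only on the current state. For such *state rewards*, $\varphi(s)=\sigma_s^2+r(s)^2\ge\sigma_s^2$.

A discount $\gamma$ is represented by terminating with probability $1-\gamma$ at each step. Then $V$ is the discounted value and $\varphi=\gamma\varphi_\pi+(1-\gamma)V^2$, where $\varphi_\pi$ is the VPS of the original chain. In circuit terms, the second summand is the power leaking to ground.

### 3.3. Batch TD Learning

The buffer $\mathcal D$ is the multiset of transitions in $K\ge1$ independent complete episodes. Their starting states $X_1,\dots,X_K$ may have arbitrary and different laws, for instance the end points of previously trained options. Let $\mu$ be the sum of these laws, and let $\mathcal R\subseteq\mathcal S$ be the set of visited states.

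Let $\lambda_s$ be the expected number of episodes that visit $s$, and $\lambda_e$ the expected number that use $e$. We discard states with $\lambda_s=0$. The expected number of visits to $s$ is $\rho_s=(\mu G)(s)=\lambda_sg_s$.

The fixed point of TD(0) replayed on the buffer (Sutton, 1988) is the function $\hat V$ on $\mathcal R$ with

$$\sum_{e\in\mathcal D:\,e^-=s}\big(r(e)+\nabla\hat V(e)\big)=0\qquad(s\in\mathcal R).\tag{3}$$

It exists and is unique, because the buffer contains a path to $\dagger$ from every visited state.

## 4. Learning Value Power Strength from a Finite Buffer

We first measure the power carried by the estimation error and then transfer the result to the VPS map. Unless stated otherwise, the only assumptions are those of Section 3.

### 4.1. Spurious Power of a Value Estimate

**Definition 1** (Spurious Power). With $\Delta=\hat V-V$, the *spurious power* of $\hat V$ is

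$$\mathcal N=\sum_{e\in\mathcal D}\nabla\Delta(e)^2+\sum_{k=1}^K\Delta(X_k)^2 .\tag{4}$$

The second sum treats each reset as a transition from $\dagger$ to the next starting state.

Let $\xi_s=\sum_{e\in\mathcal D:\,e^-=s}\delta(e)$. By (3), $\xi_s=-\sum_{e\in\mathcal D:\,e^-=s}\nabla\Delta(e)$. Applying $2a(a-b)=(a-b)^2+a^2-b^2$ and telescoping along each episode gives

$$\mathcal N=2\sum_{s}\xi_s\Delta(s),\tag{5}$$

where unvisited states contribute zero. Although $\Delta(s)$ is a nonlinear function of the entire buffer, every term of (5) has an explicit mean.

For a walk $w=(w_1,\dots,w_j)$ of transitions, put $p(w)=\prod_ip(w_i)$ and $\delta(w)=\sum_i\delta(w_i)$. Let $\mathcal C_x$ be the set of nonempty walks from $x$ to $x$.

**Lemma 1.** *For every state $x$,*

$$\mathbb E[\xi_x\Delta(x)]=\Pr(x\in\mathcal R)\,g_x\sigma_x^2+\mathbb E\Big[\mathbf 1\{x\notin\mathcal R\}\sum_{w\in\mathcal C_x:\ w\text{ meets }\mathcal R}p(w)\,\delta(w_1)\,\delta(w)\Big].\tag{6}$$

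*Proof.* See Appendix A.2. □

**Theorem 1** (Exact Law for the Spurious Power). *Let $\Sigma=\sum_sg_s\sigma_s^2$ and $\Sigma_0=\sum_s\Pr(s\notin\mathcal R)\,g_s\sigma_s^2$. For every $K\ge1$,*

$$\big|\mathbb E\mathcal N-2\Sigma\big|\le14\sqrt{\Sigma\,\Sigma_0}\le14\,\Sigma\,e^{-\lambda_{\min}/2},\qquad\lambda_{\min}=\min_s\lambda_s .\tag{7}$$

*In particular, $\mathbb E\mathcal N=2\Sigma$ if every state is visited almost surely, as happens when an episode is started at each state.*

*Proof.* See Appendix A.4. □

For constant noise variance $\sigma^2$, the value is $2\sigma^2\operatorname{tr}G$. The trace of the successor representation thus plays the role that the number of parameters plays in least squares. For identically distributed episodes, the true power in the buffer grows linearly in $K$, while the expected spurious power stays bounded and has no correction of order $1/K$.

No estimator improves the constant. To state this, perturb the chain to $p_\theta(e)=p(e)(1+\theta_{e^-}\delta(e))$ for small $\theta\in\mathbb R^{\mathcal S}$, and let $V_\theta$ be the perturbed value function.

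**Proposition 1.** *Suppose all episodes have the same fixed starting law. For any estimators $\tilde V_K$, let $\tilde{\mathcal N}$ be (4) with $\Delta=\tilde V_K-V_\theta$. Then*

$$\lim_{c\to\infty}\ \liminf_{K\to\infty}\ \sup_{\|\theta\|\le c/\sqrt K}\mathbb E_\theta\tilde{\mathcal N}\ \ge\ 2\Sigma .$$

*Proof.* See Appendix A.5. □

### 4.2. Buffers That Miss Part of the State Space

Subgoals are needed most when much of the environment is still unseen. Theorem 1 is then too pessimistic, since $\Sigma$ charges in full for states that the agent has almost no chance of reaching. Our main bound removes this charge. Define the decreasing function

$$\psi(\lambda)=\ln(1+1/\lambda)+\ln^2(1+1/\lambda).$$

It satisfies $\min\{1,1/\lambda\}\le\psi(\lambda)\le2/\lambda$. The lower bound follows from $e^\ell-1\le\ell+\ell^2$ for $0\le\ell\le1$, and the upper bound from $\ln(1+u)\le\min\{u,\sqrt u\}$.

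**Theorem 2** (Coverage-Free Bound). *For every $K\ge1$,*

$$\mathbb E\mathcal N\ \le\ 24\sum_s\rho_s\,\sigma_s^2\,\psi(\lambda_s).\tag{8}$$

*Proof.* See Appendix A.6. □

For state rewards, $\rho_s\sigma_s^2$ is at most the true power $\rho_s\varphi(s)$ dissipated at $s$. VPS therefore controls its own estimation error. Cycles, one-way transitions and long horizons are all permitted.

### 4.3. Bottleneck Identification

Fix any finite collection of state rewards, and let a bar denote the average over them. Rewards drawn independently of the buffer, such as the QR rewards of Fei et al. (2026), are covered by conditioning. Put $W(e)=\rho_{e^-}p(e)\overline{\nabla V(e)^2}$ and define

$$W(s)=\sum_{e:s}W(e),\qquad \hat W(s)=\sum_{e\in\mathcal D:\,e^-=s}\overline{\nabla\hat V(e)^2},\qquad W^\circ(s)=\sum_{e\in\mathcal D:\,e^-=s}\overline{\nabla V(e)^2}.\tag{9}$$

The *true map* $W(s)=\rho_s\bar\varphi(s)$ is VPS weighted by occupancy, and $|W|=\sum_sW(s)$ is the total power. The *learned map* $\hat W$ is the visit count times the fixed point of the VPS update on the buffer. The *oracle map* $W^\circ$ is what the same update would return if it were given the true values.

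We compare maps by the squared Hellinger distance

$$D(W,W')=\sum_s\big(\sqrt{W(s)}-\sqrt{W'(s)}\big)^2 .$$

If $D(\hat W,W)\le\varepsilon^2|W|$, the triangle inequality gives $|\hat W(U)^{1/2}-W(U)^{1/2}|\le\varepsilon|W|^{1/2}$ for all sets of states $U$ at once. No region with a substantial share of the power is then missed, and none is invented.

**Theorem 3** (Learning the Bottleneck Map). *Let $q_s$ be the largest probability with which any one episode visits $s$. For state rewards and every $K\ge1$:*

*(a)* $\ \mathbb ED(\hat W,W^\circ)\le24\sum_sW(s)\psi(\lambda_s)$.

*(b)* $\ \displaystyle\sum_s\frac{(1-q_s)W(s)}{4\lambda_s+2}\le\mathbb ED(W^\circ,W)\le2\sum_eW(e)\min\{1,1/\lambda_e\}$.

*(c)* $\ \mathbb ED(\hat W,W)\le52\sum_eW(e)\psi(\lambda_e)$.

*(d) If $q_s\le1/2$ for all $s$, then* $\ \mathbb ED(\hat W,W)\le770\,(1+\psi(\lambda_{\min}))\ \mathbb ED(W^\circ,W)$.

*Parts (a) and (c) hold with the same right-hand sides if terminal transitions are omitted from the maps on the left.*

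*Proof.* See Appendix A.7. □

By (c), the map is accurate once the transitions that carry the power have each been used by a large constant number of episodes. The remaining transitions cost their share of the power, up to a squared logarithm. Part (d) compares errors on each individual instance. Under its hypothesis, and once $\lambda_{\min}\ge1$, exact knowledge of every value function would improve the VPS update by at most a constant factor.

### 4.4. Continuing Tasks

Consider now an irreducible chain with at least two states, no termination, and state rewards. Run one trajectory from a state $o$ until its $K$-th return, and let $N$ be its expected length. As $\gamma\to1$, the differences of the discounted values converge to those of the differential value function (Puterman, 1994, Section 8.2). This holds for both the true chain and the empirical chain. Define the maps (9) with these limits.

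Let $t$ be the largest expected commute time between $o$ and another state, and let $p_{\min}$ be the smallest positive transition probability.

**Corollary 1.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1$, each of the following holds with probability at least $0.9$:*

- *if $N\ge Ct/\varepsilon^2$, then $D(\hat W,W^\circ)\le\varepsilon^2|W|$;*
- *if $N\ge Ct/(p_{\min}\varepsilon^2)$, then $D(\hat W,W)\le\varepsilon^2|W|$.*

*Proof.* See Appendix A.8. □

Reversibility is not assumed. For comparison, the state that attains $t$ is visited with probability at most $N/t$.

## 5. Analytical Examples

### 5.1. Rooms

Take simple random walk on a fixed connected layout of equal square rooms joined by doors, with $n$ states in total. Effective resistances are $O(\log n)$, so $t=O(n\log n)$ by the commute-time identity (Chandra et al., 1989). Also $p_{\min}\ge1/4$. Corollary 1 recovers the limiting VPS map from an expected $O(\varepsilon^{-2}n\log n)$ steps, which is $O(\varepsilon^{-2}\log n)$ visits per state.

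### 5.2. Independent Transitions Create False Bottlenecks

Episodes start at a fork $x_0$, which has reward $0$ and leads to $\dagger$ or $x_1$ with equal probability. For $1\le i\le n$, the state $x_i$ has reward $-1$ and leads to $y_i$ or $x_{i+1}$ with equal probability, where $x_{n+1}=\dagger$. The state $y_i$ has reward $2$ and returns to $x_i$.

Here $V(x_i)=0$ and $V(y_i)=2$, so the fork has zero VPS. With $K$ episodes, $\rho_{x_i}=K$, $\rho_{y_i}=K/2$ and $|W|=4nK$.

**Proposition 2.** *With $K$ episodes, $\mathbb ED(\hat W,W)\le416\,|W|/K$ for every $n$. Suppose instead that $K$ is even and the buffer holds exactly $\rho_s$ independent transitions from each state $s$. Then, with probability at least $1-4/K-36K/n$, either (3) has no solution or*

$$\hat W(x_0)\ \ge\ \frac{3n}{64K^2}\,|W| .$$

*Moreover, (3) is solvable with probability at most $(1-2^{-K})^n$.*

*Proof.* See Appendix A.9. □

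The two buffers contain every transition equally often in expectation. Yet when $K=o(\sqrt n)$, the independent buffer fails with probability tending to one. It either yields no estimate or gives a state of zero VPS more power than the whole true map.

### 5.3. Rarely Visited States

At least one logarithm in (8) is necessary. Take a single episode of symmetric random walk on $\{1,\dots,n\}$, started at $1$ and terminated at $0$. State $n$ moves to $n-1$ with a fair $\pm1$ reward, and all other rewards vanish. Then $\lambda_n=1/n$, $\rho_n\sigma_n^2=1$ and $G(j,n)=j$.

Let $M$ be the largest visited state, so that $\Pr(M\ge j)=1/j$. When $M<n$, the inner sum in (6) for $x=n$ equals $G(M,n)=M$. Hence

$$\mathbb E\mathcal N=2\,\mathbb EM=2\sum_{j=1}^n\frac1j\ \ge\ 2\ln(1+1/\lambda_n).$$

## 6. Limitations and Future Work

The results concern the tabular batch fixed point. Value errors are measured on the buffer, which is where the VPS update uses them. The map guarantee is relative to the total power, including the leak to ground, and does not give relative accuracy at each state. We do not analyze function approximation or the exploration gain of the resulting options. We also do not know whether the squared logarithm in $\psi$ can be replaced by a single one.

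Discounting enters through termination or through the limit $\gamma\to1$. The implementation of Fei et al. (2026) instead places a fixed $\gamma<1$ in the TD target on episodes of fixed length, and that estimator is not covered. Such a buffer can be converted by queuing the observed successors of each state and replaying them without replacement (Mandel et al., 2016), using fresh termination coins. Until a queue runs out, the replayed episodes coincide with genuine ones. The upper bounds of Theorems 2 and 3 then apply to the error restricted to the event that no queue runs out.

## 7. Conclusion

For tabular batch TD on independent complete episodes, the power of the estimation error obeys an exact law under sure coverage. Without coverage, it is bounded by the true power weighted by a function of the visit rates. Identifying reward diffusion bottlenecks in this setting therefore takes little more experience than visiting them. The guarantee rests on flow conservation in the buffer and can fail when the transitions are sampled independently.

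## Impact Statement

This is a theoretical study of an existing learning method. We foresee no risks beyond those of reinforcement learning in general.

# A. Proofs of Main Results

## A.1. Lemma 2 and its proof

Consider a finite directed multigraph with distinguishable edges. A vertex without outgoing edges is a *sink*, and every other vertex is *inner*. Fix source vertices $x_1,\dots,x_m$, with repetitions allowed. A *decomposition* is an $m$-tuple of walks, the $i$-th from $x_i$ to a sink, that together use every edge exactly once. The *random walk* follows uniformly chosen outgoing edges, with replacement, until it reaches a sink.

**Lemma 2.** *Suppose a decomposition exists. In a uniformly random decomposition, the probability that walk $i$ uses an edge $e$ equals the expected number of traversals of $e$ by the random walk from $x_i$.*

*Proof.* Since a decomposition exists, every vertex can reach a sink. Also, the outdegree of each inner vertex equals its indegree plus the number of sources placed there.

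**Step 1: The last-exit forest is uniform.** Relabel so that $i=m$, and run the walks of a decomposition in order. Record at each inner vertex the order in which its outgoing edges are used. The last exits form a spanning forest directed toward the sinks, because their times of use increase along any path of last exits.

Conversely, choose such a forest and, at each inner vertex, an ordering of its outgoing edges that puts the forest edge last. Run the walks according to these orderings. By the degree identity, no walk gets stuck at an inner vertex.

If an edge out of $u$ remains unused, then so does the forest edge $(u,v)$. If $v$ is inner, the degree identity shows that its forest edge is unused too. Continuing in this way yields an unused edge into a sink. This is impossible, since the number of edges into sinks equals the number of inner sources, and each walk from an inner source uses one.

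Thus decompositions correspond bijectively to these orderings. Each forest occurs equally often, so the forest of a uniform decomposition is uniform.

**Step 2: The end point of a walk.** The last exit from any inner vertex of walk $m$ belongs to walk $m$. Hence the forest path from $x_m$ ends at the same sink as that walk. Wilson's theorem (Wilson, 1996) states that the path from a vertex in a uniform spanning forest directed toward the sinks has the law of the loop-erased random walk. So walk $m$ and the random walk from $x_m$ have the same end point distribution.

**Step 3: The use of an edge.** Redirect $e=(u,v)$ to a new sink $a$, and add the source $x_{m+1}=v$. Cutting at $e$ is a bijection from the old decompositions to those new ones in which walk $m+1$ does not end at $a$. In every new decomposition exactly one walk ends at $a$. The old walk $i$ uses $e$ exactly when the new walk $i$ ends there.

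Let $h(y)$ be the probability that the original random walk from $y$ ever uses $e$. By Step 2 applied to the new graph, the required probability is $h(x_i)/(1-h(v))$. By the strong Markov property, this is the expected number of traversals. □

## A.2. Proof of Lemma 1

**Step 1: Cutting the episodes at $x$.** An *entrance* is a walk from a starting state to its first visit to $\{x,\dagger\}$. It is empty if it starts at $x$. An *excursion* is a nonempty walk from $x$ to its next visit to $\{x,\dagger\}$.

A *configuration* consists of $K$ entrances and an ordered list of $c\ge1$ excursions, such that the number of entrances ending at $x$ equals the number of excursions ending at $\dagger$. Call this number $J$. The weight of a configuration is the product of its starting and transition probabilities. We write $\mathbb M$ for the weighted sum over configurations.

Cutting episodes at their visits to $x$ is a weight-preserving bijection. It maps the $K$-tuples of episodes that visit $x$ onto the configurations whose last excursion ends at $\dagger$. Weights do not change when the excursions are permuted. Therefore, for any $F$ invariant under such permutations,

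$$\mathbb E[F;\ x\in\mathcal R]=\mathbb M[F\cdot J/c].\tag{10}$$

**Step 2: Averaging over rearrangements.** Group the configurations into classes with the same starting states and the same multiset of transitions. Both $c$ and $\xi_x$ are constant on a class. Call a class *connected* if its transitions contain a path from $x$ to $\dagger$.

For a given class, form the multigraph with one edge per occurrence of a transition. Redirect all edges entering $x$ to a new sink $x'$. As sources take the $K$ starting states, with $x$ replaced by $x'$, together with $c$ copies of $x$. Exactly $K$ edges enter $\dagger$, so every decomposition is a configuration. Every configuration in the class arises from the same number of decompositions.

Let $Y$ be the sum of $\delta$ over all excursions. For the random walk from $x$ on this graph, let $\hat q$ be the probability of ending at $\dagger$, and let $\hat y$ be the expected sum of $\delta$. By Lemma 2, the class averages of $J/c$ and $Y/c$ are $\hat q$ and $\hat y$.

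The class is connected exactly when $\hat q>0$, and then it contains an actual buffer. Since $\Delta$ solves (3) with reward $\delta$, we have $\Delta(x)=\hat y+(1-\hat q)\Delta(x)$, that is, $\hat q\Delta(x)=\hat y$. Combining this with (10) gives

$$\mathbb E[\xi_x\Delta(x)]=\mathbb M[\xi_xY/c;\ \text{connected}].\tag{11}$$

**Step 3: Configurations with $J\ge1$.** These are all connected. By (10), they contribute $\mathbb E[\xi_xY/J;\ x\in\mathcal R]$.

Condition on which episodes visit $x$. Their parts after the first visit are $J$ independent episodes from $x$. Write $\xi_x=\sum_j\xi^{(j)}$ and $Y=\sum_jY^{(j)}$ accordingly. The values of $\delta$ along an episode are martingale differences. Hence all summands are centered and $\mathbb E[\xi^{(j)}Y^{(j)}]=g_x\sigma_x^2$. This gives the first term of (6).

**Step 4: Configurations with $J=0$.** Here the entrances are $K$ complete episodes that avoid $x$, with some visited set $\mathcal R$. The excursions concatenate to an arbitrary walk $w\in\mathcal C_x$, and $Y=\delta(w)$. The class is connected exactly when $w$ meets $\mathcal R$.

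The ratio $\xi_x/c$ is the average of $\delta$ over the first transitions of the excursions. By permutation symmetry it may be replaced by $\delta(w_1)$. This gives the second term of (6).

All these sums converge absolutely. Indeed, Steps 1 and 2 also apply with $|\delta|$ in place of $\delta$. The right side of (11) is then finite, because episode lengths have exponential tails and $\sum_{w\in\mathcal C_x}p(w)|w|^2<\infty$. □

## A.3. Lemma 3 and its proof

**Lemma 3.** *Let $0\le f\le M$ satisfy $f\ge Pf$. Let $\nu$ be a finite nonnegative measure on $\mathcal S$, and let $\theta>0$. Then*

$$\text{(a)}\quad\sum_e(\nu G)(e^-)\,p(e)\,\nabla f(e)^2\le2M\,\nu(f),$$

$$\text{(b)}\quad\sum_e(\nu G)(e^-)\,p(e)\,\frac{\nabla f(e)^2}{f(e^-)+f(e^+)+\theta}\le2\,\nu(f)\ln(1+M/\theta).$$

*Proof.* Let $\Phi$ be smooth and convex on $[0,M]$ with $\Phi(0)=\Phi'(0)=0$. Since $\nu G(I-P)=\nu$,

$$\begin{aligned}&\sum_e(\nu G)(e^-)p(e)\big[\Phi(f(e^+))-\Phi(f(e^-))-\Phi'(f(e^-))\nabla f(e)\big]\\&\qquad=-\nu(\Phi\circ f)+\sum_s(\nu G)(s)\,\Phi'(f(s))\,(f-Pf)(s)\ \le\ \Phi'(M)\,\nu(f).\end{aligned}$$

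By Taylor's theorem, each bracket is at least $\frac12\nabla f(e)^2$ times the minimum of $\Phi''$ between $f(e^-)$ and $f(e^+)$. Take $\Phi''=1$ for (a) and $\Phi''(u)=1/(u+\theta)$ for (b). □

## A.4. Proof of Theorem 1

Write $a_s=g_s\sigma_s^2$.

**Step 1: Summing the closed walks.** Given $\mathcal R$, let $G'(y,z)$ be the total probability of the walks from $y$ to $z$ that have no vertex in $\mathcal R$. Put

$$H_z(y)=G(y,z)-G'(y,z),\qquad m_z=\max_{y\in\mathcal R}h_z(y)\le1 .$$

Thus $H_z(y)$ is the expected number of visits to $z$ that a fresh episode from $y$ makes from its first entry into $\mathcal R$ onward. It follows that

$$0\le H_z\le g_zm_z,\qquad H_z\le G(\cdot,z),\qquad H_z\ge PH_z .$$

The last relation is an equality outside $\mathcal R$. On $\mathcal R$ it follows from $H_z=G(\cdot,z)\ge PG(\cdot,z)\ge PH_z$.

Define

$$A_{xz}=\sum_{e:x}p(e)\delta(e)G(e^+,z),\qquad B_{xz}=\sum_{e:x}p(e)\delta(e)H_z(e^+).$$

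Separate the first summand of $\delta(w)$, and classify the later summands by their tail $z$. This gives

$$\sum_{w\in\mathcal C_x}p(w)\delta(w_1)\delta(w)=\sum_{e:x}p(e)\delta(e)^2G(e^+,x)+\sum_zA_{xz}A_{zx}.$$

For $x\notin\mathcal R$, the walks that avoid $\mathcal R$ satisfy the same formula with $G'$ and $A-B$ in place of $G$ and $A$. Subtracting, and using (5) and (6), we obtain $\mathbb E\mathcal N=2\,\mathbb E[T_0+T_1]$, where

$$\begin{aligned}T_0&=\sum_{x\in\mathcal R}a_x+\sum_{x\notin\mathcal R}\sum_{e:x}p(e)\delta(e)^2H_x(e^+),\\T_1&=\sum_{x\notin\mathcal R}\sum_z\big(B_{xz}A_{zx}+A_{xz}B_{zx}-B_{xz}B_{zx}\big).\end{aligned}\tag{12}$$

Since $m_x=1$ on $\mathcal R$,

$$\sum_{x\in\mathcal R}a_x\ \le\ T_0\ \le\ \sum_xa_xm_x .\tag{13}$$

**Step 2: Bounding $A$ and $B$ by powers.** Let $\Gamma_z(x)=\sum_{e:x}p(e)\nabla H_z(e)^2$. Since $\delta$ is centered at each state, $B_{xz}=\sum_{e:x}p(e)\delta(e)\nabla H_z(e)$. Therefore $|B_{xz}|\le\sigma_x\sqrt{\Gamma_z(x)}$. By Lemma 3(a), every finite nonnegative measure $\nu$ satisfies

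$$\sum_x(\nu G)(x)\,\Gamma_z(x)\le2g_zm_z\,\nu(H_z).\tag{14}$$

Put $b_{xz}=\sigma_z\sqrt{\rho_x\Gamma_z(x)/\rho_z}$. Define $b'_{xz}$ in the same way, with $G(\cdot,z)$ in place of $H_z$. Take $\nu=\mu$ in (14) and use $\mu(H_z)\le\rho_z$. Together with the same argument for $G(\cdot,z)$, this yields

$$\sum_xb_{xz}^2\le2a_zm_z,\qquad\sum_x(b'_{xz})^2\le2a_z .\tag{15}$$

The ratios of occupancies cancel in products, so

$$|B_{xz}A_{zx}|\le b_{xz}b'_{zx},\qquad|A_{xz}B_{zx}|\le b'_{xz}b_{zx},\qquad|B_{xz}B_{zx}|\le b_{xz}b_{zx}.\tag{16}$$

**Step 3: Conclusion.** By (15), (16) and Cauchy–Schwarz, each of the three sums in $T_1$ has absolute value at most

$$\sqrt{2\Sigma}\ \Big(2\sum_{x\notin\mathcal R}a_x\Big)^{1/2}.$$

Jensen's inequality gives $\mathbb E|T_1|\le6\sqrt{\Sigma\Sigma_0}$. By (13), $|\mathbb ET_0-\Sigma|\le\Sigma_0\le\sqrt{\Sigma\Sigma_0}$. This proves the first inequality in (7). The second follows because independence of the episodes gives $\Pr(s\notin\mathcal R)\le e^{-\lambda_s}$. □

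## A.5. Proof of Proposition 1

Assume $\Sigma>0$, and keep only the coordinates $\theta_x$ with $\sigma_x>0$. Write $\rho^1=\rho/K$ and $\mu^1=\mu/K$.

The likelihood of one episode is smooth in $\theta$. Episode lengths have exponential tails uniformly near $\theta=0$, so the Fisher information is continuous there. The model is therefore differentiable in quadratic mean. Its score at $0$ is $(\xi_x)_x$, and its information matrix is $\mathcal I=\operatorname{diag}(\rho^1_x\sigma_x^2)$. Differentiating the Bellman equation at $0$ gives $\partial V_\theta/\partial\theta_x=\sigma_x^2G(\cdot,x)$.

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It states that in such a model, for any nonnegative loss with symmetric convex sublevel sets, the local asymptotic minimax risk of $\sqrt K(\tilde V_K-V_\theta)$ is at least the expected loss of $Z\sim N(0,\dot V\mathcal I^{-1}\dot V^\top)$. Here $\dot V$ is the derivative just computed, so the covariance is

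$$\sum_x\frac{\sigma_x^2}{\rho^1_x}\,G(\cdot,x)G(\cdot,x)^\top .$$

Consider the quadratic form

$$Q(f)=\sum_e\rho^1_{e^-}p(e)\nabla f(e)^2+\mu^1(f^2)=2\sum_s\rho^1_sf(s)(f-Pf)(s).$$

Since $Q(G(\cdot,x))=2\rho^1_xg_x$, we have $\mathbb EQ(Z)=2\Sigma$.

Fix $0<\eta<1$. By Chebyshev's inequality, all transition counts and starting counts are at least $1-\eta$ times their unperturbed means, with probability tending to one uniformly over $\|\theta\|\le c/\sqrt K$. On that event, $\tilde{\mathcal N}\ge(1-\eta)Q(\sqrt K(\tilde V_K-V_\theta))$. Apply the theorem to the bounded loss $\min\{Q,M\}$, and then let $M\to\infty$ and $\eta\to0$. □

## A.6. Proof of Theorem 2

We keep the notation of Appendix A.4. Put $\ell_s=\ln(1+1/\lambda_s)$ and

$$S_j=\sum_s\rho_s\sigma_s^2\ell_s^j=\sum_sa_s\lambda_s\ell_s^j\qquad(j=1,2).$$

**Step 1: How close the buffer comes to a state.** An episode that enters $\{y:h_z(y)\ge u\}$ goes on to visit $z$ with probability at least $u$. A union bound over the episodes gives

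$$\Pr(m_z\ge u)\le\min\{1,\lambda_z/u\}\le\frac{2\lambda_z}{\lambda_z+u}.$$

Integrating over $0<u\le1$, we get

$$\mathbb Em_z\le2\lambda_z\ell_z .\tag{17}$$

Hence $\mathbb ET_0\le2S_1$ by (13). By (15) and (16),

$$\mathbb E\sum_{x,z}|B_{xz}B_{zx}|\le\mathbb E\sum_{x,z}b_{xz}^2\le4S_1 .$$

With $T_2=\sum_{x,z}|B_{xz}A_{zx}|$, it follows from (12) that

$$\tfrac12\,\mathbb E\mathcal N\le6S_1+2\,\mathbb ET_2 .\tag{18}$$

**Step 2: A separate weight for each transition.** Since $A_{zx}=g_x\sum_{e:z}p(e)\delta(e)\nabla h_x(e)$,

$$T_2\le\sum_z\sum_{e:z}p(e)|\delta(e)|\sum_x\sigma_xg_x\sqrt{\Gamma_z(x)}\,|\nabla h_x(e)| .$$

For a transition $e$ with tail $z$, define the deterministic quantities

$$\omega_x(e)=h_x(e^-)+h_x(e^+)+\lambda_x,\qquad U(e)=\sum_xa_x\frac{\nabla h_x(e)^2}{\omega_x(e)} .$$

By Cauchy–Schwarz, the innermost sum is at most

$$\Big(\sum_xg_x\omega_x(e)\Gamma_z(x)\Big)^{1/2}\sqrt{U(e)} .$$

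Let $\nu$ be $\mu$ plus unit masses at $e^-$ and $e^+$, omitting the latter if $e^+=\dagger$. Then $g_x\omega_x(e)=(\nu G)(x)$ and $\nu(H_z)\le g_z(2m_z+\lambda_z)$. By (14), the first factor is at most

$$g_z\sqrt{2m_z(2m_z+\lambda_z)} .$$

This is an increasing concave function of $m_z$, being a geometric mean of increasing affine functions. By (17) and Jensen's inequality, its expectation is at most $2\rho_z\sqrt{\ell_z+4\ell_z^2}$.

**Step 3: Summing over transitions.** Apply Lemma 3(b) with $f=h_x$, $M=1$, $\nu=\mu$ and $\theta=\lambda_x$. Since $\mu(h_x)=\lambda_x$,

$$\sum_e\rho_{e^-}p(e)U(e)\le\sum_x2a_x\lambda_x\ell_x=2S_1 .$$

Cauchy–Schwarz with the weights $\rho_{e^-}p(e)$ now gives

$$\begin{aligned}\mathbb ET_2&\le2\sum_z\sum_{e:z}\rho_zp(e)\,|\delta(e)|\sqrt{\ell_z+4\ell_z^2}\,\sqrt{U(e)}\\&\le2\sqrt{(S_1+4S_2)\,2S_1}\ \le\ 3S_1+4S_2 .\end{aligned}$$

Substituting into (18) yields $\mathbb E\mathcal N\le24S_1+16S_2$, which implies (8). □

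## A.7. Proof of Theorem 3

**Step 1: Part (a).** The numbers $\sqrt{\hat W(s)}$ and $\sqrt{W^\circ(s)}$ are Euclidean norms of vectors of value differences, indexed by the rewards and by the buffer transitions out of $s$. The triangle inequality gives $D(\hat W,W^\circ)\le\overline{\mathcal N}$. Apply Theorem 2 to each reward and use $\sigma_s^2\le\varphi(s)$.

**Step 2: The upper bound in (b).** Let $C_e$ be the number of occurrences of $e$ in the buffer. The same triangle inequality gives

$$D(W^\circ,W)\le\sum_e\big(\sqrt{C_e}-\sqrt{\mathbb EC_e}\big)^2\ \overline{\nabla V(e)^2}.$$

An episode that uses $e$ does so a geometric number of times. This number has a mean $\kappa$ that does not depend on the episode, and a second moment of at most $2\kappa^2$. Thus $\mathbb EC_e=\lambda_e\kappa$ and $\operatorname{Var}C_e\le2\lambda_e\kappa^2$. The bound follows from

$$\mathbb E\big(\sqrt{C_e}-\sqrt{\mathbb EC_e}\big)^2\le\min\Big\{2\,\mathbb EC_e,\ \frac{\operatorname{Var}C_e}{\mathbb EC_e}\Big\}\le2\,\mathbb EC_e\min\{1,1/\lambda_e\}.$$

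**Step 3: The lower bound in (b).** Fix $s$, write $\lambda=\lambda_s$, and let $Z$ be the number of episodes visiting $s$ divided by $\lambda$. The strong Markov property gives $\mathbb E[W^\circ(s)\mid Z]=W(s)Z$. By conditional Jensen,

$$\mathbb E\big(\sqrt{W^\circ(s)}-\sqrt{W(s)}\big)^2\ge W(s)\,\mathbb E(\sqrt Z-1)^2 .$$

The variable $\lambda Z$ is a sum of independent indicators. Its variance $v$ is at least $(1-q_s)\lambda$, and its third central moment is at most $v$. Cauchy–Schwarz and $(\sqrt Z+1)^2\le2(Z-1)+4$ give

$$\begin{aligned}\Big(\frac v{\lambda^2}\Big)^2&\le\mathbb E(\sqrt Z-1)^2\cdot\mathbb E\big[(Z-1)^2(\sqrt Z+1)^2\big]\\&\le\mathbb E(\sqrt Z-1)^2\cdot\frac v{\lambda^2}\Big(4+\frac2\lambda\Big).\end{aligned}$$

Hence $\mathbb E(\sqrt Z-1)^2\ge(1-q_s)/(4\lambda+2)$. If $v=0$, then $q_s=1$ and this bound is trivial.

**Step 4: Parts (c) and (d).** We use $D(\hat W,W)\le2D(\hat W,W^\circ)+2D(W^\circ,W)$. Part (c) follows from (a) and (b), because $\lambda_e\le\lambda_{e^-}$ and $\min\{1,1/\lambda\}\le\psi(\lambda)$.

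For (d), note that $(8\lambda_s+4)\psi(\lambda_s)\le16+4\psi(\lambda_{\min})$. When all $q_s\le1/2$, part (a) and the lower bound in (b) therefore give

$$\mathbb ED(\hat W,W^\circ)\le24\big(16+4\psi(\lambda_{\min})\big)\,\mathbb ED(W^\circ,W),$$

and (d) follows. Omitting terminal transitions only removes nonnegative terms from the bounds in Steps 1 and 2. □

## A.8. Proof of Corollary 1

**Step 1: Reduction to episodes.** Treat every return to $o$ as termination, and subtract the stationary mean from each reward. The value of this episodic process is the differential value $V$ normalized by $V(o)=0$.

Let $d$ be the stationary distribution, so that $N=K/d(o)$. An episode visits $s\ne o$ with probability $1/(d(o)t_s)$, where $t_s$ is the expected commute time between $o$ and $s$. This identity holds for every irreducible chain (Aldous & Fill, 2002, Corollary 2.8). Hence $\lambda_s\ge N/t$ for all $s$.

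Let $\hat V_0$ solve (3) for the centered reward. Let $L$ and $\hat L$ be the true and learned episodic values of the constant reward $1$. Let $\hat N$ be the length of the trajectory, and let $\beta$ be the average centered reward along it.

The trajectory is closed, so its visit counts are stationary for the empirical chain. The empirical differential value that vanishes at $o$ is therefore $\hat V=\hat V_0-\beta\hat L$. It follows that

$$D(\hat W,W^\circ)\le2\sum_{e\in\mathcal D}\overline{\nabla(\hat V_0-V)(e)^2}+2\,\overline{\beta^2}\sum_{e\in\mathcal D}\nabla\hat L(e)^2 .\tag{19}$$

**Step 2: Moment bounds.** By Theorem 2, the first sum in (19) has mean at most $48|W|t/N$. Telescoping gives $\hat N\beta=\sum_{e\in\mathcal D}\delta(e)$, so $\mathbb E[\hat N^2\overline{\beta^2}]\le|W|$.

We have $L\le t$, $L-PL=1$ and $\mu(L)=N$. Lemma 3(a) thus bounds the total power of $L$ by $2tN$. Since $\hat N-N$ is the sum over the buffer of the noise terms (1) for the reward $1$, we get $\operatorname{Var}\hat N\le2tN$. For $N\ge t$, Theorem 2 also gives

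$$\mathbb E\sum_{e\in\mathcal D}\nabla\hat L(e)^2\le2(2tN)+2\cdot48\,\frac tN\,(2tN)\le196\,tN .$$

**Step 3: Conclusion.** Chebyshev's inequality gives $\Pr(\hat N<N/2)\le8t/N$. Apply Markov's inequality to the three expectations above. When $N/t$ exceeds a large absolute constant, (19) is at most an absolute constant times $|W|t/N$, with probability at least $0.95$. This proves the first claim.

For the second, $\lambda_e\ge p(e)\lambda_{e^-}\ge p_{\min}N/t$. Theorem 3(b) gives $\mathbb ED(W^\circ,W)\le2|W|t/(p_{\min}N)$. One more application of Markov's inequality completes the proof. □

## A.9. Proof of Proposition 2

An episode uses each transition with probability at least $1/4$. Hence $\psi(\lambda_e)\le8/K$, and Theorem 3(c) gives the first claim.

For independent transitions, let $\frac12+z_i$ be the observed frequency of $x_i\to y_i$. The $z_i$ are independent and symmetric, with variance $1/(4K)$. If some $z_i=\frac12$, then (3) requires $\hat V(x_i)=1+\hat V(x_i)$ and has no solution. This proves the last claim.

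Otherwise, (3) gives

$$\hat V(x_i)-\hat V(x_{i+1})=\frac{4z_i}{1-2z_i}\ \ge\ 4z_i+8z_i^2+16z_i^3 .$$

The polynomial on the right has mean $2/K$. Its absolute value is at most $12|z_i|$, so its variance is at most $36/K$. By Chebyshev's inequality, the sum of these polynomials over $i$ is at least $n/K$, except with probability $36K/n$. In that case $\hat V(x_1)\ge n/K$.

Except with probability $4/K$, the observed frequency $f$ of $x_0\to x_1$ lies in $[\frac14,\frac34]$. Since $\hat V(x_0)=f\hat V(x_1)$,

$$\hat W(x_0)=Kf(1-f)\,\hat V(x_1)^2\ \ge\ \frac{3n^2}{16K}=\frac{3n}{64K^2}\,|W| .\qquad\square$$
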